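# The optimal exponent in convergence diagnosis for finite Markov chains observed along one trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unknown ergodic Markov chain on $N$ states is observed along one trajectory. Let $\tau(\delta)$ be the first time at which its distributions from any two starting states are within total variation distance $\delta$, and let $H$ be the largest expected hitting time. We ask how long the chain must be watched to obtain, with given confidence, a burn-in between $\tau(\varepsilon)$ and $K\tau(\delta)$. Here the integer $K$ and the levels $\delta,\varepsilon$ are fixed, and $\delta^K<\varepsilon$. Let $j$ be the lower $\varepsilon$-quantile of the binomial distribution with parameters $K$ and $1-\delta$. We prove that $N^{1/j}(H+\tau(\delta))$ steps suffice, up to logarithmic factors, without assuming reversibility. Except for finitely many $\varepsilon$, the exponent $1/j$ is optimal in the worst case, even for symmetric transition matrices. If a factor of order $\ln N$ is allowed in place of $K$, then $H+\tau(1/2)$ steps suffice, up to logarithmic factors. The method extends to general state spaces with finitely many atoms or renewal sets, provided that the renewals are observed and a tail bound for the time between them is known.

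**Keywords:** convergence diagnosis, Markov Chain Monte Carlo, mixing time, hitting time, atom, renewal set, secondary chain.

## 1. Introduction

An MCMC algorithm replaces sampling from a distribution $\pi$ by simulation of a Markov chain which converges to $\pi$. Its user has to choose the burn-in, i.e. the number $n_{\rm stat}$ of steps after which the distribution of the chain is close to $\pi$. Most methods in common use read this number from the simulated output, but do not guarantee that it is large enough (see, e.g., Cowles and Carlin, 1996, for a review).

Romaniuk (2008) looked for a method which would be rigorous, non-asymptotic and automatic. He observed the chain at its visits to atoms and renewal sets (see also Guihenneuc-Jouyaux and Robert, 1998) and bounded $n_{\rm stat}$ by means of renewal theory. His bound contains the rate of convergence at an atom. In applications this rate is fitted to short simulations, with no confidence statement, and the result is not compared with the smallest valid burn-in. This leaves a basic question. How much simulation is needed to obtain a burn-in which is provably sufficient and at most $K$ times too long?

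Partial answers are known for a chain on $N$ states with smallest stationary probability $\pi_*$ and mixing time $t_{\rm mix}$. We quote them without logarithmic factors. Hsu et al. (2019) for reversible chains, and Wolfer and Kontorovich (2019, 2024) in general, estimate the relaxation time $t_{\rm rel}$ from $t_{\rm rel}/\pi_*$ steps. The relaxation time determines $t_{\rm mix}$ only up to a factor $\ln(1/\pi_*)$. Wolfer (2020, 2024) obtained a constant factor from contraction coefficients of empirical transition matrices. His bound depends on the chain, and in the worst case it is $Nt_{\rm mix}/\pi_*$ (see Wolfer and Kontorovich, 2024, Section 1.4.3). The lower bounds for the relaxation time are of orders $Nt_{\rm rel}$ and $1/\pi_*$. Thus, even for rapidly mixing chains with uniform $\pi$, these results leave the whole range between $N$ and $N^2$ steps open.

In this paper we find the correct power of $N$. There are three main results.

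Firstly, a factor $K$ is attained after about $N^{1/j}(H+t_{\rm mix})$ steps, for every finite ergodic chain (Theorem 1). Here $H\le 2t_{\rm mix}/\pi_*$ is the largest expected hitting time, and $j$ is a binomial quantile which grows linearly with $K$. So an arbitrarily small power of $N$ is enough for a constant factor.

Secondly, apart from finitely many accuracy levels, no method has a smaller worst-case exponent (Theorem 3). For example, at the accuracy level $1/4$ the cost for rapidly mixing chains with uniform $\pi$ is $N^2$ for $K=2$, $N^{3/2}$ for $K=3$ and $K=4$, and $N^{4/3}$ for $K=5$, up to logarithmic factors.

Thirdly, a factor of order $\ln N$ costs only $H+t_{\rm mix}$ steps, up to logarithmic factors (Theorem 2). On every chain, started from a suitable state, any method valid for all ergodic chains needs order $H$ steps (Theorem 4).

Our statistic is the contraction coefficient of a product of independent empirical matrices. Each factor may be far too sparse to approximate the true matrix. The product is nevertheless unbiased, and we show that the sampling errors of its factors are averaged out at an exactly computable rate.

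Some ingredients are borrowed. The use of empirical contraction coefficients comes from Wolfer (2020). Reading a random map from a piece of trajectory which visits all states goes back to Propp and Wilson (1998). Minorization for pairs of states is discussed by Roberts and Rosenthal (2001). The lower bound adapts the moment matching technique of Valiant and Valiant (2011) and Wu and Yang (2019).

Section 2 collects definitions and standard facts. Section 3.1 explains how the trajectory is read, and Section 3.2 contains the main estimate. The methods are given in Section 3.3 and the lower bounds in Section 3.4. In Section 4 we discuss finite examples and apply the method to renewal sets in a general space. Section 5 states what remains open.

## 2. Basic definitions and theorems

The standard facts below may be found in Aldous and Fill (2002) and Levin and Peres (2017). Until Section 4.2, $(X_n)_{n\ge0}$ is an ergodic (irreducible and aperiodic) chain on a known set $\mathcal X$ of $N\ge2$ states. Its transition matrix $P$ and stationary distribution $\pi$ are unknown.

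For a vector $\mu$ we write $\|\mu\|=\frac12\sum_z|\mu(z)|$, and $|\mu|_2$ is the Euclidean norm. Thus $\|\mu\|\le\frac12\sqrt N|\mu|_2$. The Dobrushin coefficient of a stochastic matrix $Q$ is
$$\Delta(Q)=\max_{x,y}\|Q(x,\cdot)-Q(y,\cdot)\| .$$
It is convex and submultiplicative. For $\delta\in(0,1)$ let
$$\tau(\delta)=\min\{n\ge1:\Delta(P^n)\le\delta\}.$$
If $n\ge\tau(\varepsilon)$, then $\|P^n(x,\cdot)-\pi\|\le\varepsilon$ for all $x$, so $n$ is a valid burn-in. The usual mixing time $t_{\rm mix}=\min\{n:\max_x\|P^n(x,\cdot)-\pi\|\le1/4\}$ satisfies
$$\tau(1/2)\le t_{\rm mix}\le\tau(1/4). \tag{1}$$

Let $T_y=\min\{n\ge0:X_n=y\}$ and $H=\max_{x,y}\mathbb E_xT_y$. The identity $\pi(y)\mathbb E_xT_y=\sum_{n\ge0}(P^n(y,y)-P^n(x,y))$ gives $H\le2\tau(1/2)/\pi_*$.

**Definition 1.** A set $\mathcal A$ is a *renewal set* for a kernel $Q$ if $Q(x,\cdot)\ge\beta\nu(\cdot)$ for all $x\in\mathcal A$, where $\beta>0$ and $\nu$ is a probability measure. If $\beta=1$, it is an *atom*.

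For $x\in\mathcal A$, a draw from $Q(x,\cdot)$ can be given a mark, present with probability $\beta$, so that a marked draw has distribution $\nu$ (Athreya and Ney, 1978; Nummelin, 1978). In a finite space it is enough to mark the outcome $z$ with probability $\beta\nu(z)/Q(x,z)$ (Mykland, Tierney and Yu, 1995).

Every single state is an atom. If $\Delta(Q)\le\delta$, then every pair $\{x,y\}$ is a renewal set with $\beta=1-\delta$. Indeed, if $\nu$ is the normalized minimum of the two rows, then
$$Q(x,\cdot)=(1-\delta)\nu+\delta\rho,\qquad Q(y,\cdot)=(1-\delta)\nu+\delta\rho' \tag{2}$$
for some probability vectors $\rho,\rho'$.

**Definition 2.** A *diagnosis method* consists of a stopping time $\sigma$ and a nonnegative integer $\hat n$ computed from $X_0,\dots,X_\sigma$. Both may use independent randomization.

**Definition 3.** Let $K\ge1$ be an integer and let $\delta,\varepsilon\in(0,1)$ satisfy $\delta^K<\varepsilon$. We denote by $j=j(K,\delta,\varepsilon)$ the integer for which
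$$\Pr(\mathrm{Bin}(K,1-\delta)<j)<\varepsilon\le\Pr(\mathrm{Bin}(K,1-\delta)\le j). \tag{3}$$

Then $1\le j\le K$, and $j/K\to1-\delta$ as $K\to\infty$. Our aim is to achieve $\tau(\varepsilon)\le\hat n\le K\tau(\delta)$. For $\delta^K>\varepsilon$ this is impossible in general, because there are chains with $\Delta(P^n)=\delta^n$.

We use two concentration inequalities (see McDiarmid, 1998). The first includes Hoeffding's inequality, and the second follows from Bernstein's.

**Lemma 1.** *(i) Let $f$ be a function of $n$ independent variables which changes by at most $c$ when one variable is changed. Then each of the events $\{f\ge\mathbb Ef+\eta\}$ and $\{f\le\mathbb Ef-\eta\}$ has probability at most $\exp(-2\eta^2/(nc^2))$.*

*(ii) Let $S$ be a sum of independent variables with values in $[0,w]$, and let $\mathbb ES\le1$. Then $\Pr(S\ge\mathbb ES+\eta)\le\exp(-\eta^2/(3w))$ for $0<\eta\le1$.*

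## 3. A convergence diagnosis method and its cost

Throughout this section $\alpha\in(0,1/2]$ is the permitted probability of failure.

### 3.1. Introducing rounds

**Definition 4.** A random array $(Z_i(x))$, indexed by states $x$ and by $i=1,\dots,\ell$, is a *$Q$-array of depth $\ell$* if, for each fixed $x$, the variables $Z_1(x),\dots,Z_\ell(x)$ are independent with distribution $Q(x,\cdot)$. The *empirical matrix* of several arrays has as its row $x$ the empirical distribution of all their entries $Z_i(x)$.

Entries belonging to different states may be dependent in any way. This allows all states to share one piece of trajectory.

Fix a state $o$, a lag $t\ge1$ and a depth $\ell\ge1$. A *round* starts at a moment $n_0$ with $X_{n_0}=o$. For every state $x$ put
$$\zeta^{(x)}_1=\min\{n\ge n_0:X_n=x\},\qquad \zeta^{(x)}_{i+1}=\min\{n\ge\zeta^{(x)}_i+t:X_n=x\}, \tag{4}$$
and record $Z_i(x)=X_{\zeta_i^{(x)}+t}$ for $i\le\ell$. The round ends at the first visit to $o$ at or after $\max_x\zeta^{(x)}_\ell+t$, and the next round starts there. The first round starts at $T_o$. Let $\Sigma(r,t)$ be the end of the $r$-th round.

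**Lemma 2.** *Successive rounds give independent, identically distributed $P^t$-arrays of depth $\ell$. On every trajectory, $\Sigma(r,t)$ is nondecreasing in $r$ and $t$. For fixed $r$ and $t$, with probability at least $1-\alpha/3$,*
$$\Sigma(r,t)\le r\ell t+2H\left(r\ln(2^{\ell+1}N)+\ln(6/\alpha)\right). \tag{5}$$

*Proof.* The array of a round is determined by the end of that round, at which the chain is in $o$. Also, $Z_i(x)$ is determined by time $\zeta^{(x)}_{i+1}$. So the first statement follows from the strong Markov property. The moments (4) and the end of a round are nondecreasing in $n_0$ and $t$, which gives the second.

We have $T_y^n\le n!\sum_{0\le i_1\le\dots\le i_n}\mathbb 1(T_y>i_n)$. Summing over $i_n,i_{n-1},\dots$ in turn and using the Markov property, we get $\mathbb E_xT_y^n\le n!H^n$. Hence $\mathbb E_x\exp(T_y/2H)\le2$ for all $x,y$.

Write $\zeta_\ell^{(x)}+t-n_0=\ell t+S_x$. The variable $S_x$ is a sum of $\ell$ successive waiting times for $x$, so $\mathbb E\exp(S_x/2H)\le2^\ell$ and $\mathbb E\exp(\max_xS_x/2H)\le2^\ell N$. Each wait for $o$ contributes one more factor 2. Therefore
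$$\mathbb E\exp\big((\Sigma(r,t)-r\ell t)/2H\big)\le2\,(2^{\ell+1}N)^r,$$
and Markov's inequality gives (5). ∎

### 3.2. Products of empirical matrices

By (2), draws from two rows of $Q$ come from a common distribution with probability $1-\delta$. For the true matrix these common parts cancel. For an empirical matrix they leave a centred error, which may be large in total variation but is reduced by a factor $\sqrt k$ in the Euclidean norm. The next lemma counts these reductions along a product.

**Lemma 3.** *Let $Q$ be a stochastic matrix on $N$ states with $\Delta(Q)\le\delta$. Let $\hat Q_1,\dots,\hat Q_K$ be independent, each being the empirical matrix of two independent $Q$-arrays of depth $k$. Put $G=\hat Q_1\cdots\hat Q_K$. Then for all states $x,y$ and all integers $0\le i\le K$,*
$$\mathbb E\|G(x,\cdot)-G(y,\cdot)\|\le\Pr(\mathrm{Bin}(K,1-\delta)<i)+\frac K{\sqrt{8k}}+\binom Ki\sqrt{\frac N{2k^i}} . \tag{6}$$

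*Proof.* Let $B,B'$ be independent $\mathrm{Bin}(k,1-\delta)$ variables, and let $\theta=\mathbb E\min(B,B')/k$. Since $\mathbb E|B-B'|\le\sqrt{k/2}$,
$$0\le1-\delta-\theta\le1/\sqrt{8k}. \tag{7}$$

Say that a random stochastic matrix $F$ has *type* $(u,v)$ if for all $x,y$ there are random vectors such that
$$F(x,\cdot)-F(y,\cdot)=U_{xy}+V_{xy},\qquad\mathbb E\|U_{xy}\|\le u,\qquad\mathbb E|V_{xy}|_2^2\le v^2 .$$
These vectors may use auxiliary randomization. Replacing them by $(U_{xy}-U_{yx})/2$ and $(V_{xy}-V_{yx})/2$, we may assume that $V_{xy}=-V_{yx}$. Every $F$ has the types $(1,0)$ and $(0,\sqrt2)$.

Suppose that $F$ has types $(u,v)$ and $(u',v')$, with decompositions $(U,V)$ and $(U',V')$. Let $\hat Q$ be the empirical matrix of two independent $Q$-arrays $Z,Z'$ of depth $k$, independent of $F$ and of both decompositions. We claim that
$$\hat QF\ \text{ has type }\ \big((1-\theta)u+\theta u',\ v+v'/\sqrt k\big). \tag{8}$$

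Fix $x,y$. The difference of the rows $x$ and $y$ of $\hat QF$ is the average of
$$\frac1k\sum_{n=1}^kF(Z_n(x),\cdot)-\frac1k\sum_{n=1}^kF(Z'_n(y),\cdot) \tag{9}$$
and the same expression with $Z$ and $Z'$ exchanged. By the triangle inequality it is enough to decompose (9).

The $2k$ draws in (9) are independent. Mark them according to (2), using fresh randomization. The numbers of marks in the two samples are distributed as $B,B'$. Given the marks, the draws are still independent, and the marked ones have distribution $\nu$.

Match the two samples into $k$ pairs, by a rule depending only on the marks, so that $M=\min(B,B')$ pairs consist of two marked draws. For such a pair $(z,z')$, write $F(z,\cdot)-F(z',\cdot)$ as $U'_{zz'}+V'_{zz'}$. For any other pair, write it as $U_{zz'}+V_{zz'}$. This divides (9) into three parts.

* The part made of the terms $U$ and $U'$ has expected norm $\|\cdot\|$ at most $\mathbb E[(k-M)u+Mu']/k=(1-\theta)u+\theta u'$.
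* The part made of the terms $V$ has root mean square Euclidean norm at most $v$. To see this, condition on the draws and marks and apply Minkowski's inequality.
* For the part made of the terms $V'$, condition on the marks and on the whole family $V'$. The $M$ pairs are then independent with distribution $\nu\otimes\nu$. By antisymmetry, each $V'_{zz'}$ has conditional mean zero. So this part has mean square Euclidean norm at most $\mathbb EM\,(v')^2/k^2\le(v')^2/k$.

Adding the last two parts proves (8).

It follows by induction on $m$ that the product of the last $m$ factors of $G$ has, for every $i\ge0$, the type
$$\left(\Pr(\mathrm{Bin}(m,\theta)<i),\ \sqrt2\binom mik^{-i/2}\right).$$
For $i=0$, and for $m=0$, this is one of the two trivial types. For the inductive step apply (8), taking $(u,v)$ from the index $i$ and $(u',v')$ from the index $i-1$. The first coordinate obeys the recursion for binomial probabilities, and the second obeys Pascal's rule.

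Finally, take $m=K$ and use $\|V\|\le\frac12\sqrt N|V|_2$. By (7) and a coupling of Bernoulli trials, replacing $\theta$ by $1-\delta$ changes the binomial probability by at most $K/\sqrt{8k}$. This gives (6). ∎

### 3.3. Diagnosis of the chain

Fix $K,\delta,\varepsilon$ and $j$ as in Definition 3. Put
$$\eta=\tfrac13\big(\varepsilon-\Pr(\mathrm{Bin}(K,1-\delta)<j)\big)>0 .$$
Let $k_0$ be the least $k$ for which the last two terms of (6), with $i=j$, add up to at most $\eta$. Then $k_0\le CN^{1/j}$, with $C$ depending only on $K,\delta,\varepsilon$. Define
$$\ell=\lceil\ln N\rceil,\qquad R_t=\left\lceil\max\left\{\frac{k_0}\ell,\ \frac K{\eta^2}\ln\frac{6N^2t^2}\alpha\right\}\right\rceil . \tag{10}$$

The *test with index $t$* takes $2KR_t$ independent $Q$-arrays of depth $\ell$ and divides them into $K$ equal groups. It computes the product $G$ of the empirical matrices of these groups, and accepts if $\Delta(G)\le\varepsilon-\eta$.

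**Lemma 4.** *If $\Delta(Q^K)>\varepsilon$, the test with index $t$ accepts with probability at most $\alpha/(6t^2)$. If $\Delta(Q)\le\delta$, it rejects with probability at most $\alpha/6$.*

*Proof.* Let $f_{xy}=\|G(x,\cdot)-G(y,\cdot)\|$. Changing one array moves each row of one factor, and hence each row of $G$, by at most $1/(2R_t)$. So it changes $f_{xy}$ by at most $1/R_t$. By Lemma 1(i), a deviation of $f_{xy}$ from its mean by $\eta$ in a given direction has probability at most
$$\exp(-\eta^2R_t/K)\le\alpha/(6N^2t^2).$$

The factors are independent with mean $Q$, so $\mathbb EG=Q^K$. If $\Delta(Q^K)>\varepsilon$, Jensen's inequality gives $\mathbb Ef_{xy}>\varepsilon$ for some pair. This proves the first statement.

Each half of a group is a $Q$-array of depth $R_t\ell\ge k_0$. If $\Delta(Q)\le\delta$, Lemma 3 gives $\mathbb Ef_{xy}\le\varepsilon-2\eta$ for all pairs. A union bound proves the second statement. ∎

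The diagnosis method runs as follows. For $t=1,2,\dots$, read the trajectory from its beginning in rounds with lag $t$ and depth $\ell$, and apply the test with index $t$. At the first acceptance return $\hat n=Kt$. The same trajectory serves for all lags, and $\sigma$ is the last moment that has been read.

**Theorem 1.** *Let $\delta^K<\varepsilon$, and let $j$ be given by (3). For every ergodic chain on $N$ states and every starting state, with probability at least $1-\alpha$,*
$$\tau(\varepsilon)\le\hat n\le K\tau(\delta)$$
*and*
$$\sigma\le C\left(N^{1/j}+\ln N\,\ln\frac{N\tau(\delta)}\alpha\right)\big(H+\tau(\delta)\big). \tag{11}$$
*The constant $C$ depends only on $K,\delta,\varepsilon$.*

*Proof.* Apply Lemma 4 to $Q=P^t$. The probability that some lag with $Kt<\tau(\varepsilon)$ is accepted is at most $\sum_t\alpha/(6t^2)\le\alpha/3$. The lag $t_1=\tau(\delta)$ is rejected with probability at most $\alpha/6$.

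Outside these events the bounds on $\hat n$ hold, and $\sigma\le\Sigma(2KR_{t_1},t_1)$ by monotonicity. By (5), except with probability $\alpha/3$, this is at most $CR_{t_1}\ell(H+t_1)$. Now (11) follows from (10). ∎

If the number of factors may grow like $\ln N$, two draws from each row of each factor are enough.

**Theorem 2.** *Write $\tau=\tau(1/2)$. There are an absolute constant $C$ and a diagnosis method with the following property. For every ergodic chain on $N$ states and every starting state, with probability at least $1-\alpha$,*
$$\tau\le\hat n\le C\tau\ln N,\qquad\sigma\le C\ln N\,\ln\frac{\ln(3\tau)}\alpha\,(H\ln N+\tau).$$

*Proof.* For a random stochastic matrix $F$ let $\phi(F)=\max_{x,y}\mathbb E|F(x,\cdot)-F(y,\cdot)|_2^2$. Suppose that $\Delta(Q)\le1/2$. Let $\hat Q$ be the empirical matrix of two independent $Q$-arrays of depth one, independent of $F$.

Given $F$, the difference of the rows $x$ and $y$ of $\hat QF$ is the average of two independent vectors of the form $F(Z_1(x),\cdot)-F(Z_1(y),\cdot)$. By (2), both have conditional mean $\frac12(\rho F-\rho'F)$. Expanding the square and using Jensen's inequality, we obtain
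$$\phi(\hat QF)\le\tfrac12\phi(F)+\tfrac18\phi(F).$$
Let $G$ be a product of $m=\lceil\log_{8/5}(16N^3)\rceil$ independent matrices of this kind. Then $\phi(G)\le2(5/8)^m$, and summation over pairs of states gives
$$\mathbb E\Delta(G)^2\le\frac{N^2}2\cdot\frac N4\cdot2(5/8)^m\le\frac1{64}.$$
Hence $\mathbb E\Delta(G)\le1/8$. On the other hand, for any $Q$ with $\Delta(Q^m)>1/2$, convexity gives $\mathbb E\Delta(G)>1/2$.

For $i=0,1,\dots$, read the trajectory from its beginning in rounds of depth one and lag $t=2^i$. Form $R'_i=\lceil32\ln(6(i+1)^2/\alpha)\rceil$ independent copies of $G$. If the average of their Dobrushin coefficients is at most $1/4$, stop and return $\hat n=mt$.

By Hoeffding's inequality, a lag with $mt<\tau$ is accepted with probability at most $\alpha/(6(i+1)^2)$. The same bound holds for the rejection of a lag $t\ge\tau$. We conclude as in Theorem 1, using (5) with $i=\lceil\log_2\tau\rceil$ and $r=2mR'_i$. ∎

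By submultiplicativity, $\lceil\log_2(1/\varepsilon)\rceil\hat n$ is then a valid burn-in for any accuracy $\varepsilon$.

### 3.4. Lower bounds

We now construct fast and slow chains whose trajectories cannot be told apart. The first lemma is a version of the Chebyshev construction of Wu and Yang (2019).

**Lemma 5.** *For $\eta\in(0,1)$ and an integer $r\ge1$, there are random variables $\xi_0,\xi_1$ in $[0,1]$ with equal moments of orders $1,\dots,r$, such that $\Pr(\xi_0=0)\ge1-\eta$ and $\xi_1\ge\eta/r^2$.*

*Proof.* Let $T$ be the Chebyshev polynomial of degree $r$ transferred to $[\eta/r^2,1]$, with extremal points $z_0<\dots<z_r$ and $T(z_i)=(-1)^i$. Lagrange interpolation gives $p(0)=\sum_i\lambda_ip(z_i)$ for all polynomials $p$ of degree at most $r$. The coefficient $\lambda_i=\prod_{m\ne i}z_m/(z_m-z_i)$ has sign $(-1)^i$. Therefore $\sum_i\lambda_i=1$, and by convexity of $\operatorname{artanh}$,
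$$\sum_i|\lambda_i|=T(0)=\cosh\big(2r\operatorname{artanh}(\sqrt\eta/r)\big)\le\cosh(2\operatorname{artanh}\sqrt\eta)=\frac{1+\eta}{1-\eta}.$$
So $\Lambda=\sum_i\lambda_i^+\le1/(1-\eta)$. Let $\xi_1$ equal $z_i$ with probability $\lambda_i^+/\Lambda$. Let $\xi_0$ equal $0$ with probability $1/\Lambda$, and $z_i$ with probability $\lambda_i^-/\Lambda$. The interpolation formula says that their moments agree. ∎

A *move* is a step at which the chain changes its state. The parameter $\eta$ in this subsection is unrelated to that of Section 3.3.

**Lemma 6.** *Fix an integer $j\ge1$ and $\delta\in(0,1)$. Let $\eta>0$ be so small that $b=(1-\delta)/(1-3\eta)$ lies in $(0,1-2\eta)$. There are $c>0$ and random symmetric stochastic matrices $P_0,P_1$ on $N$ states such that, as $N\to\infty$:*

*(a) With probability tending to one, $P_0$ is ergodic, $\Delta(P_0)\le\delta$, and its hitting time satisfies $H\le2N/(1-\delta)^2$.*

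*(b) With probability tending to one, $P_1$ moves from each state with probability at most $b+\eta$, and at most $\eta N$ states can be reached from any state by at most $j$ moves.*

*(c) For $L=\lfloor cN^{1+1/j}/\ln N\rfloor$ and any starting state, the distributions of $(X_0,\dots,X_L)$, averaged over $P_0$ and over $P_1$ respectively, are at total variation distance $o(1)$.*

*Proof.* Put
$$r=\lceil3\log_2N\rceil,\qquad D=\tfrac12(\eta N)^{1/j},\qquad w=\frac bN+\frac{r^2}{\eta D},\qquad k=\left\lfloor\frac r{12w}\right\rfloor .$$
Then $w$ has order $N^{-1/j}\ln^2N$, and $k$ has order $N^{1/j}/\ln N$. We take $N$ so large that $D\ge1$ and $w\le\eta$.

For $i=0,1$ let $\omega_i=b/N+r^2\xi_i/(\eta D)$, with $\xi_i$ from Lemma 5. Given $\omega_i$, let $W^{(i)}$ equal $\omega_i$ with probability $b/(N\omega_i)$, and zero otherwise. For $n\ge1$ we have $\mathbb E(W^{(i)})^n=(b/N)\,\mathbb E\omega_i^{n-1}$. Thus $W^{(0)}$ and $W^{(1)}$ lie in $[0,w]$, have mean $b/N$, and have equal moments up to order $r$. Moreover,
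$$\Pr(W^{(0)}=b/N)\ge1-\eta,\qquad W^{(1)}\in\{0\}\cup[1/D,w]. \tag{12}$$

Give the unordered pairs of distinct states independent weights $W_{xy}$, each distributed as $W^{(0)}$ or as $W^{(1)}$. Let $P_W$ be the symmetric stochastic matrix with these off-diagonal entries. If some sum $\sum_yW_{xy}$ exceeds one, let $P_W=I$ instead. Define $P_i$ as $P_W$ with all weights distributed as $W^{(i)}$. For any assignment of the two distributions to the pairs, Lemma 1(ii) gives
$$\Pr\Big(\max_x\sum_yW_{xy}>b+\eta\Big)\le Ne^{-\eta^2/(3w)}=o(N^{-2}). \tag{13}$$

*Proof of (a).* By (12) and Hoeffding's inequality, with probability tending to one, for all $x,y$ there are at least $(1-3\eta)N$ states $z$ with $W_{xz}=W_{yz}=b/N$. Together with (13), this gives $\Delta(P_0)\le1-(1-3\eta)b=\delta$ and $P_0^2(x,y)\ge(1-\delta)^2/N$ for all $x,y$. The last inequality implies ergodicity and the bound on $H$.

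*Proof of (b).* The first claim is (13). By (12), each state has at most $D$ neighbours. So at most $(D+1)^j\le\eta N$ states lie within $j$ moves of it.

*Proof of (c).* Consider a table containing $k$ independent draws from each row of $P_W$. We pass from $P_0$ to $P_1$ by changing the distribution of one weight $W_{xy}$ at a time, and bound the resulting change in the averaged distribution of the table.

Condition on all the other weights. By (13), except with probability $o(N^{-2})$, their sums at all states are at most $b+\eta<1-w$. A draw from row $x$ can then be made in two stages. With probability $1-w$ it is taken from a distribution which does not depend on $W_{xy}$. Otherwise it is *special*: it equals $y$ with probability $W_{xy}/w$, and $x$ with the remaining probability. The same holds for row $y$, with $x$ and $y$ exchanged. No other row depends on $W_{xy}$.

The set of special draws is independent of $W_{xy}$. If it has at most $r$ elements, the probability of any outcome of the table is a polynomial in $W_{xy}$ of degree at most $r$. Its mean is therefore the same under both distributions. Also,
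$$\Pr(\mathrm{Bin}(2k,w)>r)\le(2ekw/r)^r\le2^{-r}\le N^{-3}.$$
Summing over fewer than $N^2$ pairs, we find that the tables for $P_0$ and $P_1$ are at distance $o(1)$.

A trajectory can be generated from the table by using, at each visit to a state, the next unused draw in its row. It remains to show that under $P_0$ a row is exhausted within $L$ steps with probability $o(1)$. The same then holds under $P_1$, since the tables are close, and (c) follows.

Fix a matrix satisfying (a), and put $C_0=2/(1-\delta)^2$. Its stationary distribution is uniform, so the return time $T^+$ to a state has mean $N$. The Markov property at time $\lfloor N/2\rfloor$ gives
$$N\le N/2+C_0N\Pr(T^+>N/2).$$
Hence $\Pr(T^+>N/2)\ge1/(2C_0)$. By Hoeffding's inequality, $k$ successive returns take less than $kN/(8C_0)$ steps with probability at most $\exp(-k/(8C_0^2))$. The sum of this bound over all states is $o(1)$. So it is enough to choose $c$ such that $L\le kN/(8C_0)$. ∎

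The following theorem requires validity only for one starting state and only for symmetric matrices. In particular, the method may use reversibility and may know $\pi$.

**Theorem 3.** *Fix $K,\delta,\varepsilon$ with $\delta^K<\varepsilon$, and let $j$ be given by (3). There are $c,C,N_0>0$, depending only on $K,\delta,\varepsilon$, with the following property. Suppose that $N\ge N_0$ and that a diagnosis method, for a fixed starting state $x_0$, satisfies*
$$\Pr\big(\sigma<\infty,\ \|P^{\hat n}(x_0,\cdot)-\pi\|>\varepsilon\big)\le1/3 \tag{14}$$
*for every symmetric ergodic $P$ on $N$ states.*

*(i) If the second inequality in (3) is strict, there is such a $P$ with $\tau(\delta)=1$ and $H\le CN$ for which*
$$\Pr\left(\hat n\le K\tau(\delta),\ \sigma\le c\,\frac{N^{1+1/j}}{\ln N}\right)\le\frac12 .$$

*(ii) For every integer $s\ge1$, there is such a $P$ with $cs\le\tau(\delta)\le Cs$ and $H\le CsN$ for which*
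$$\Pr\left(\hat n\le K\tau(\delta),\ \sigma\le c\,\frac{sN^{1+1/(\kappa K)}}{\ln N}\right)\le\frac12 .$$
*Here $\kappa$ is a positive integer depending only on $\delta$ and $\varepsilon$.*

*Proof.* We first draw a consequence of (14). Let $P$ be symmetric, and let $P^n(x_0,\cdot)$ be at distance greater than $\varepsilon$ from the uniform distribution. Then for every finite $L$,
$$\Pr(\hat n\le n,\ \sigma\le L)\le1/3. \tag{15}$$
For ergodic $P$ this holds because the distance is nonincreasing in $n$. For other $P$, mix the matrix with the uniform one, and let the weight of the latter tend to zero.

(i) In Lemma 6 choose $\eta$ so small that $\Pr(\mathrm{Bin}(K,b+\eta)\le j)>\varepsilon+\eta$. For a matrix satisfying (b), the number of moves in $K$ steps is stochastically dominated by $\mathrm{Bin}(K,b+\eta)$. So $X_K$ lies in a set of uniform measure at most $\eta$ with probability greater than $\varepsilon+\eta$. Thus (15) holds with $n=K$.

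By (b) and (c), the event $\{\hat n\le K,\sigma\le L\}$ has averaged probability at most $1/3+o(1)$ under $P_0$. Hence its probability is at most $1/2$ for some matrix satisfying (a).

(ii) Let $\kappa_0=\lceil2\ln(1/\delta)\rceil$ and $\kappa=\lceil2\kappa_0/(1-\varepsilon)\rceil$. Apply Lemma 6 with $\kappa K$ in place of $j$, with $1/2$ in place of $\delta$, and with $\eta<\min\{1/10,(1-\varepsilon)/2\}$. Put $\tilde P_i=I+(P_i-I)/s$.

The first $\lfloor sL/2\rfloor$ steps of $\tilde P_i$ can be generated from $L$ steps of $P_i$ by inserting independent pauses. By Chebyshev's inequality this fails with probability at most $2/L$. So (c) holds for these longer trajectories, uniformly in $s$.

Under (a), we have $\Delta(\tilde P_0)\le1-1/(2s)$. Therefore $\tilde P_0$ has $\tau(\delta)\le\kappa_0s$, and its hitting time is at most $8sN$. Also $\Delta(\tilde P_0^n)\ge1-2n/s$, which gives $\tau(\delta)\ge(1-\delta)s/2$.

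Under (b), the expected number of moves of $\tilde P_1$ in $n=K\kappa_0s$ steps is at most $K\kappa_0$. It exceeds $\kappa K$ with probability at most $(1-\varepsilon)/2$. The distance from the uniform distribution at time $n$ is therefore at least $(1+\varepsilon)/2-\eta>\varepsilon$. We apply (15) with this $n$ and finish as in (i). ∎

On the chains of part (i), the bound (11) has order $N^{1+1/j}$ for fixed $\alpha$. So the upper and lower bounds differ by one factor $\ln N$. If equality holds in (3), a slight increase of $\varepsilon$ gives part (i) with $j+1$ in place of $j$. Part (ii) shows that an exponent of order $1/K$ is necessary however large the mixing time is.

The hitting time, in turn, is necessary for each individual chain.

**Theorem 4.** *Suppose that a method satisfies $\Pr(\sigma<\infty,\hat n<\tau(\varepsilon))\le\alpha$ for all ergodic chains on $\mathcal X$ and all starting states. Then every ergodic chain has a state $x$ such that*
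$$\Pr\nolimits_x(\sigma\le n)\le\alpha+n/H\qquad\text{for all integers }n\ge0 .$$

*Proof.* Choose $x,z$ with $\mathbb E_xT_z=H$. Construct $P'$ from $P$ by making $z$ absorbing and, for each $u\ne z$, transferring the probability $P(u,z)$ to the entry $(u,u)$. Then $\Delta((P')^m)=1$ for all $m$.

For $0<\lambda<1$ the matrix $(1-\lambda)P'+\lambda P$ is ergodic. Every finite path avoiding $z$ is at least as probable under this matrix as under $P$. For fixed $m$ and small $\lambda$, this matrix has $\tau(\varepsilon)>m$. Therefore, under $P$, we have $\Pr_x(\sigma<T_z,\hat n\le m)\le\alpha$. Letting $m\to\infty$ gives $\Pr_x(\sigma<T_z)\le\alpha$.

Finally, the Markov property gives $H\le n+H\Pr_x(T_z>n)$, so $\Pr_x(T_z\le n)\le n/H$. The two bounds together prove the theorem. ∎

## 4. Examples of application

### 4.1. Atoms case

Take $\delta=\varepsilon=1/4$, so that $\tau(1/4)$ is to be estimated within a factor $K$. Table 1 gives the number of steps which is necessary and sufficient, up to a factor $\ln N$, for the class of symmetric chains with $\tau(1/4)=1$. The second inequality in (3) is strict in all listed cases.

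| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| $j$ | 1 | 2 | 2 | 3 | 4 | 5 | 5 | 7 |
| Steps | $N^2$ | $N^{3/2}$ | $N^{3/2}$ | $N^{4/3}$ | $N^{5/4}$ | $N^{6/5}$ | $N^{6/5}$ | $N^{8/7}$ |

Table 1. Cost of diagnosis within a factor $K$

For the usual mixing time, apply Theorem 1 with $\delta=1/2$, $\varepsilon=1/4$ and $K\ge3$. By (1) it gives $t_{\rm mix}\le\hat n\le Kt_{\rm mix}$. Theorem 3 applies with $\delta=\varepsilon=1/4$. So for this version of the problem the optimal exponent lies between $(4/3+o(1))/K$ and $(2+o(1))/K$, as $K\to\infty$.

The replacement of $t_{\rm mix}/\pi_*$ by $H$ matters for multimodal chains. Consider the lazy random walk on two complete graphs with $N/2$ vertices each, joined by one edge. Then $H$, $t_{\rm mix}$ and $t_{\rm rel}$ have order $N^2$, and $\pi_*$ has order $1/N$. Ignoring logarithms, the general bounds quoted in Section 1 are $N^3$ for a logarithmic factor and $N^4$ for a constant factor. Theorems 2 and 1 give $N^2$ and $N^{2+1/j}$, respectively.

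More generally, every lazy reversible chain has $t_{\rm mix}\le2H+1$ (Levin and Peres, 2017, Chapter 10). By Theorem 4, the length in Theorem 2 is optimal up to logarithmic factors on each such chain, for its worst starting state, among methods valid for all ergodic chains.

### 4.2. Renewal sets case

Let now $P$ be an aperiodic, positive Harris recurrent kernel on a general state space. Let $\mathcal A_1,\dots,\mathcal A_q$ be disjoint atoms or renewal sets of positive stationary probability, with measures $\nu_1,\dots,\nu_q$.

Call $n$ a *renewal moment of type $a$* if $X_{n-1}\in\mathcal A_a$ and the draw $X_n$ is marked. Given the renewals up to this moment, $X_n$ has distribution $\nu_a$. The successive types form the secondary chain of Romaniuk (2008). We observe only these types and their moments.

Let $\zeta$ be the first renewal moment after time zero. We assume that an integer $h\ge2$ is known for which
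$$\sum_{n\ge h}\max_a\Pr\nolimits_{\nu_a}(\zeta>n)\le\gamma . \tag{16}$$
A geometric tail bound, as assumed by Romaniuk, gives such an $h$ for every $\gamma>0$. Condition (16) concerns renewals of any type, so it needs no information on passages between the sets. We count the burn-in from a renewal moment, and put
$$d(n)=\max_a\|\nu_aP^n-\pi\|,\qquad n_{\rm stat}(\varepsilon)=\min\{n\ge0:d(n)\le\varepsilon\}.$$

Let $\mathcal S=\{1,\dots,q\}\times\{0,\dots,h-1\}$. For $t\ge h$ we define a stochastic matrix $Q_t$ on $\mathcal S$. Start the chain with a renewal of type $a$ at time $u$. Suppose that the first renewal at or after time $t$ has type $a'$ and occurs at time $t+u'$. The row $(a,u)$ of $Q_t$ is the distribution of $(a',\min\{u',h-1\})$.

**Lemma 7.** *Under (16), for $t\ge h$,*
$$\Delta(Q_t)\le2d(t-h),\qquad d(Kt+h)\le\Delta(Q_t^K)+(2K+1)\gamma .$$

*Proof.* The row $(a,u)$ of $Q_t$ is obtained by applying a fixed kernel to the distribution $\nu_aP^{t-1-u}$ of $X_{t-1}$. Since $t-1-u\ge t-h$, the first inequality follows.

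Decomposing according to the last renewal before $t$, we get $\Pr(u'\ge h)\le\gamma$ from (16). Define a kernel $\Gamma$ by $\Gamma((a,u),\cdot)=\nu_aP^{h-u}$. Given $(a',u')$ with $u'<h$, the variable $X_{t+h}$ has distribution $\Gamma((a',u'),\cdot)$. Hence
$$\|\Gamma P^t(z,\cdot)-Q_t\Gamma(z,\cdot)\|\le\gamma\qquad\text{for all }z\in\mathcal S. \tag{17}$$
By telescoping, the rows of $\Gamma P^{Kt}$ and $Q_t^K\Gamma$ differ by at most $K\gamma$.

Letting $t\to\infty$ in (17) along a subsequence, we find a probability vector $p$ on $\mathcal S$ with $\|\pi-p\Gamma\|\le\gamma$. Since $\pi$ is stationary, for every $t\ge h$ and $z\in\mathcal S$ we have
$$\|\Gamma P^{Kt}(z,\cdot)-\pi\|\le\|\Gamma P^{Kt}(z,\cdot)-p\Gamma P^{Kt}\|+\gamma\le\Delta(Q_t^K)+(2K+1)\gamma .$$
Taking $z=(a,0)$ completes the proof. ∎

We define rounds by (4), with renewal moments of type $a$ in place of visits to $x$, and with type 1 in place of $o$. The entry $Z_i(a,u)$ is read from the first renewal at or after time $\zeta_i^{(a)}+t-u$. It consists of the type of this renewal and of its delay after that time, truncated at $h-1$.

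**Theorem 5.** *Assume (16) and $\delta^K<\varepsilon$. Let $j$ be given by (3), and put $N=qh$ and $t_1=n_{\rm stat}(\delta/2)+h$. There is a method, using only the renewal moments and their types, for which with probability at least $1-\alpha$*
$$d(\hat n)\le\varepsilon+(2K+1)\gamma,\qquad\hat n\le Kn_{\rm stat}(\delta/2)+(K+1)h,$$
*and the method stops within $r$ rounds of lag $t_1$ and depth $\ell$, where*
$$r\ell\le C\big(N^{1/j}+\ln N\,\ln(Nt_1/\alpha)\big).$$
*Here $C$ depends only on $K,\delta,\varepsilon$. If the expected time to a renewal of each given type is at most $H$ from every starting point, the same event may be required to satisfy $\sigma\le Cr\ell(H+t_1)$.*

*Proof.* The renewal used for $Z_i(a,u)$ occurs no later than $\zeta^{(a)}_{i+1}$, and no later than the end of the round. The process of types and moments starts afresh at each renewal. So the rounds give independent $Q_t$-arrays, and their ends are nondecreasing in $t$, as in Lemma 2.

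Apply the tests of Section 3.3 for $t=h,h+1,\dots$, and return $\hat n=Kt+h$ at the first acceptance. By Lemma 7, $\Delta(Q_{t_1})\le\delta$. By Lemma 4, except with probability $\alpha/2$, the accepted lag satisfies $t\le t_1$ and $\Delta(Q_t^K)\le\varepsilon$. Lemma 7 then gives the bound on $d(\hat n)$, and (10) gives the bound on $r\ell$ with $r=2KR_{t_1}$.

Under the additional assumption, every waiting time in a round has conditional mean at most $H$. The proof of (5) therefore applies unchanged, and adds $\alpha/3$ to the probability of failure. ∎

No rate of convergence at an atom has to be supplied or fitted. The size of the state space is replaced by $qh$, the number of special sets times the horizon in (16).

## 5. Concluding remarks

We have determined the worst-case exponent of $N$ in the cost of finding a burn-in between $\tau(\varepsilon)$ and $K\tau(\delta)$ from one trajectory of a finite chain. Apart from the boundary values of $\varepsilon$ in (3), it is the reciprocal of a binomial quantile. The same count appears on both sides. In the upper bound it is the number of steps which average out the sampling error. In the lower bound it is the number of moves a sparse chain can make while staying in a small set.

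Several questions are not settled here. A factor $\ln N$ separates Theorems 1 and 3(i). At the boundary values of $\varepsilon$, the exponent is only shown to lie between $1/(j+1)$ and $1/j$. For $t_{\rm mix}$ in place of $\tau$, and for chains with a prescribed large mixing time, we have found only its order $1/K$. We have no matching lower bound for Theorem 5, and we have not optimized any constants.

Finally, Theorem 4 shows that on a very large space a guaranteed diagnosis is feasible only with additional knowledge about the chain. Condition (16) is one form of such knowledge. More special sets may permit a smaller $h$, and it would be useful to know how to place them so that $qh$ is small.
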